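# Likelihood of a Preference Graph: A Short Proof of the Plackett–Luce Bounds

Claude

*Autonomous unpublished manuscript*

A retailer who personalizes promotions can store what is known about each customer as a directed acyclic graph (DAG) of pairwise preferences. Fitting a Plackett–Luce (PL) model to such records requires the probability that a random ranking agrees with a DAG, which is #P-hard to compute. Jagabathula, Mitrofanov and Vulcano proved that a product formula bounds this probability from below. The bound is strict when the weights are positive and the transitive reduction has a node with at least two incoming edges. Their proof factors out subtrees, duplicates nodes, and builds an injection between sets of rankings.

We prove this result for every finite DAG and all positive weights by conditioning on the top-ranked product. The inequality takes one displayed line, and the equality case is read off the same line. The one combinatorial fact needed is that every node is reachable from a root. Beichl and Jensen used this fact with an importance sampler to treat equal weights; here no sampler is needed. We also recover the companion bounds on likelihoods and purchase probabilities, and give an explicit lower bound on the error of the product formula.

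**Key words**: choice models, Plackett–Luce model, partial orders, linear extensions, hook-length inequality

## 1. Introduction

Loyalty programs show a retailer which products each customer chose and which she passed over. These comparisons rarely determine a full ranking, so it is natural to represent them by a DAG. Jagabathula and Vulcano (2018) placed a PL distribution on the rankings behind such DAGs. They approximated the likelihood of a DAG by a product with one factor per node, which is exact for forests.

In the working paper *Customized Individual Promotions: Model, Optimization, and Prediction*, Jagabathula, Mitrofanov and Vulcano (hereafter JMV) used this model to design promotions. Their main theoretical result, Proposition 1, says that the product never exceeds the true likelihood. With positive weights, it is strictly smaller unless the transitive reduction is a forest. Their other guarantees are derived from this result, whose proof fills most of the theoretical part of their appendix.

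That proof turns the DAG into a forest by working upward from the leaves. We work from the top. Removing a customer's first choice leaves another PL model, and it leaves all the other factors of the product unchanged. The two quantities can therefore be compared directly.

### 1.1. Summary of Results and Contribution

Throughout, DAGs are finite and weights are positive. Propositions 1–4 and Corollary 1 are numbered as in JMV.

- *We give a short proof of the lower bound and its equality case.* The proof of Proposition 1 is one induction from the definition of the model. It uses no lemma and no cited result. The formula for forests, which JMV take as an input, comes out of the same induction.

- *We recover the remaining guarantees.* Propositions 2–4 and Corollary 1 follow in a few lines each. These deductions are essentially those of JMV and are included for completeness. Proposition 4 requires its parameters to be computed before redundant edges are removed from the merged graph, and we make this explicit.

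- *We quantify the strict inequality.* Take any two products, neither reachable from the other. Proposition 5 bounds the ratio of the likelihood to the product formula from below by one plus the weighted overlap of their reachability sets. This bound can hold with equality.

### 1.2. Related Literature

The only earlier proof of Proposition 1 for unequal weights that we know is that of JMV. It is an induction on the number of surplus incoming edges. One lemma factors out a hanging subtree by decomposing rankings into interleavings. A second lemma duplicates a leaf and compares three auxiliary DAGs through an injection. Three results are also imported from Jagabathula and Vulcano (2018). None of these steps is needed below. Our comparison is with the working paper; we have not examined the electronic companion of its journal version (Jagabathula et al. 2022).

With equal weights, Proposition 1 is the inequality of Björner and Wachs (1989, Theorem 6.3) for the number of linear extensions of a partial order. Its equality case is the hook formula for forests, classically proved by removing a root (Knuth 1973, §5.1.4, Exercise 20). Björner and Wachs use an injection, and Hammett and Pittel (2008) use geometric probability. A short proof by Reiner, reported in Chan et al. (2023, §5), bounds a generating function of order-preserving maps and passes to a limit. Chan and Pak (2023, §6) survey these proofs.

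The closest argument to ours is that of Beichl and Jensen (2019, §5.1), also for equal weights. They generate a linear extension by choosing roots in proportion to their numbers of descendants, and they form an unbiased estimate of the count. Because the descendants of the roots cover the remaining nodes, every estimate is at least the product formula, with equality for forests. This use of the covering fact is theirs. Their sampler could be adapted to unequal weights, and our induction can be viewed as that argument with the sampler and the estimator eliminated. They do not treat unequal weights or strictness.

Finally, Boussicault et al. (2012) study the rational function underlying the PL likelihood as a valuation on cones and evaluate it for forests. With equal weights, factors like the one in Proposition 5 occur in an exact formula of Féray and Reiner (2012) for a class of orders that extends forests.

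## 2. Choice Model Description

This section fixes the model and the graph terminology.

### 2.1. Modeling Framework

Let $\mathcal N$ be a set of $n\ge1$ products. Promoted copies and the no-purchase option, if present, count as products. Product $a$ has weight $v_a>0$, and we write $v(A)=\sum_{a\in A}v_a$. The PL model gives the ranking $\sigma=(\sigma_1,\dots,\sigma_n)$, listed from best to worst, the probability

$$
\lambda(\sigma)=\prod_{t=1}^{n}\frac{v_{\sigma_t}}{v_{\sigma_t}+\dots+v_{\sigma_n}}. \tag{1}
$$

Thus $r$ comes first with probability $v_r/v(\mathcal N)$, and the rest of the list then follows the PL model on $\mathcal N\setminus\{r\}$.

A customer is described by a DAG $D$ on $\mathcal N$. A ranking is *consistent* with $D$ if $a$ precedes $b$ for every edge $(a,b)$. The *likelihood* $\lambda(D)$ is the total probability of the consistent rankings. With equal weights, computing it amounts to counting linear extensions, which is #P-hard (Brightwell and Winkler 1991).

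Let $\Psi_D(a)$ be the set of nodes reachable from $a$, including $a$. The product approximation is

$$
\tilde\lambda(D)=\prod_{a\in\mathcal N}\frac{v_a}{w_a},\qquad\text{where } w_a=v(\Psi_D(a)). \tag{2}
$$

### 2.2. Model Assumptions

A *root* is a node with no incoming edge, and a *v-node* is a node with at least two. A DAG without v-nodes is a *forest*.

A DAG is *reduced* if no edge $(a,c)$ is accompanied by another directed path from $a$ to $c$. Deleting such redundant edges yields the *transitive reduction*. This preserves reachability, so it changes neither $\lambda(D)$ nor $\tilde\lambda(D)$. JMV work with reduced DAGs, and we say so whenever this assumption is needed.

The weights in JMV are exponentials of utilities and hence positive. If zero weights are admitted as limits of positive ones, the weak inequalities of Propositions 1 and 2 pass to the limit.

## 3. Theoretical Analysis of the Model

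We state the likelihood bounds first, then the bounds on purchase probabilities, and last the estimate of the gap. The proofs are in the Appendix.

### 3.1. Bounds on the Likelihood of a Partial Order

The main result is the following.

**Proposition 1.** *For every DAG $D$ with positive weights,*

$$
\tilde\lambda(D)\le\lambda(D).
$$

*The inequality is strict if and only if the transitive reduction of $D$ has a v-node.*

For an upper bound, let $\bar D$ be any forest obtained from $D$ by keeping exactly one incoming edge at each v-node. Proposition 1 gives $\lambda(\bar D)=\tilde\lambda(\bar D)$, so this likelihood is easy to compute.

**Proposition 2.** *For every DAG $D$ with positive weights, $\lambda(D)\le\lambda(\bar D)$. The inequality is strict if $D$ is reduced and has a v-node.*

The ratio $R(D)=\lambda(\bar D)/\tilde\lambda(D)$ measures the distance between the two bounds. Let $P$ be the set of nodes $a$ for which $\Psi_D(a)$ contains a v-node, and put

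$$
p=|P|,\qquad \ell=\max_{a}|\Psi_D(a)|,\qquad 
\Delta=\max\Big\{\frac{v_b}{v_a}: a\in P,\ b\in\Psi_D(a)\setminus\{a\}\Big\}, \tag{3}
$$

with $\Delta=0$ if the last set is empty.

**Proposition 3.** *For every DAG $D$ with positive weights,*

$$
0\le\log R(D)\le p\log(1+\ell\Delta)\le n^2\Delta .
$$

*Along any sequence of instances with $n^2\Delta\to0$, we have $\tilde\lambda(D)/\lambda(D)\to1$ and $\lambda(D)-\tilde\lambda(D)\to0$.*

### 3.2. Bounds on the Purchase Probabilities

Fix an offer set $S\subseteq\mathcal N$ and a product $a\in S$. If $a$ is reachable from another product of $S$, it is never purchased, and all four quantities below are defined to be zero.

Otherwise, let $G$ be $D$ together with the edges $(a,b)$ for $b\in S\setminus\{a\}$. The graph $G$ is acyclic, since a cycle would contain a path in $D$ from some such $b$ back to $a$. Let $\bar G$ be a forest formed as above, either from $G$ or from its transitive reduction. The conditional probability of purchasing $a$, its approximation, and its two bounds are

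$$
f=\frac{\lambda(G)}{\lambda(D)},\qquad
\hat f=\frac{\tilde\lambda(G)}{\tilde\lambda(D)},\qquad
\underline f=\frac{\tilde\lambda(G)}{\lambda(\bar D)},\qquad
\overline f=\frac{\lambda(\bar G)}{\tilde\lambda(D)}.
$$

**Corollary 1.** *With positive weights, both $f$ and $\hat f$ lie in $[\underline f,\overline f]$.*

**Proposition 4.** *Suppose the weights are positive and $a$ is not reachable in $D$ from any other product of $S$. Compute $p,\ell,\Delta$ from (3) for $G$ with all its edges retained. Then*

$$
0\le\log\big(\overline f/\underline f\big)\le 2p\log(1+\ell\Delta)\le 2n^2\Delta .
$$

*Along any sequence of such instances with $n^2\Delta\to0$, we have $\hat f/f\to1$ and $\hat f-f\to0$.*

The edges must be retained when the parameters are computed. For example, let $D$ have edges $(a,c)$ and $(b,c)$, and let $S=\{a,b\}$. The reduction of $G$ is a path and would give $p=0$, although $\overline f/\underline f\ge R(D)>1$.

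### 3.3. Size of the Gap

The induction that proves Proposition 1 also shows how much the product formula must lose.

**Proposition 5.** *Let $D$ be a DAG with positive weights, and let $a,b$ be nodes, neither reachable from the other. Then*

$$
\lambda(D)\ge\mu\,\tilde\lambda(D),\qquad\text{where }\ 
\mu=1+\frac{v\big(\Psi_D(a)\cap\Psi_D(b)\big)}{v\big(\Psi_D(a)\cup\Psi_D(b)\big)}.
$$

*Equality holds, for all positive weights, on the three-node DAG with edges $(a,c)$ and $(b,c)$.*

## 4. Conclusion

The lower bound of JMV follows from conditioning on the customer's first choice. In the resulting recursion, each product's weight is counted once for every root from which it is reachable. It is always counted at least once, which gives the bound. It is counted exactly once at every stage precisely when the transitive reduction is a forest, which gives the equality case.

## References

Beichl I, Jensen A (2019) A sequential importance sampling algorithm for estimating linear extensions. arXiv:1902.01704.

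Björner A, Wachs ML (1989) $q$-Hook length formulas for forests. *J. Combin. Theory Ser. A* 52(2):165–187.

Boussicault A, Féray V, Lascoux A, Reiner V (2012) Linear extension sums as valuations on cones. *J. Algebraic Combin.* 35. arXiv:1008.3278.

Brightwell G, Winkler P (1991) Counting linear extensions. *Order* 8(3):225–242.

Chan SH, Pak I (2023) Linear extensions of finite posets. arXiv:2311.02743.

Chan SH, Pak I, Panova G (2023) Effective poset inequalities. *SIAM J. Discrete Math.* 37. arXiv:2205.02798.

Féray V, Reiner V (2012) $P$-partitions revisited. *J. Commut. Algebra* 4. arXiv:1106.6235.

Hammett A, Pittel B (2008) How often are two permutations comparable? *Trans. Amer. Math. Soc.* 360:4541–4568.

Jagabathula S, Mitrofanov D, Vulcano G (n.d.) Customized individual promotions: Model, optimization, and prediction. Working paper, New York University.

Jagabathula S, Mitrofanov D, Vulcano G (2022) Personalized retail promotions through a directed acyclic graph–based representation of customer preferences. *Oper. Res.* 70(2):641–665.

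Jagabathula S, Vulcano G (2018) A partial-order-based model to estimate individual preferences using panel data. *Management Sci.* 64(4):1609–1628.

Knuth DE (1973) *The Art of Computer Programming*, Vol. 3 (Addison-Wesley, Reading, MA).

## APPENDIX

**Notation.** Let $H$ be the set of roots of $D$. For $r\in H$, let $D-r$ be the DAG obtained by deleting $r$ and its edges. Its likelihood and product formula are taken on $\mathcal N\setminus\{r\}$ with the same weights. The numbers $w_a$ always refer to $D$.

### A1. The Lower Bound

**Proof of Proposition 1:** We use induction on $n$. For $n=1$, both sides equal 1 and there is no v-node. For $n\ge2$,

$$
\lambda(D)=\sum_{r\in H}\frac{v_r}{v(\mathcal N)}\,\lambda(D-r)
\;\ge\;\sum_{r\in H}\frac{v_r}{v(\mathcal N)}\,\tilde\lambda(D-r)
=\tilde\lambda(D)\sum_{r\in H}\frac{w_r}{v(\mathcal N)}
\;\ge\;\tilde\lambda(D). \tag{A1}
$$

The four steps hold for the following reasons.

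1. The rankings consistent with $D$ are exactly those consisting of a root $r$ followed by a ranking consistent with $D-r$. Their probabilities factor by (1).
2. This is the induction hypothesis.
3. No other node reaches a root $r$, so deleting $r$ removes the factor $v_r/w_r$ from (2) and changes no other factor.
4. Every node is reachable from a root, as one sees by following edges backward. Hence $\sum_{r\in H}w_r\ge v(\mathcal N)$.

For the equality case we may assume that $D$ is reduced. Then so is every $D-r$.

If $D$ is a forest, so is every $D-r$, and each node is reachable from exactly one root. Both inequalities in (A1) are then equalities, the first by induction.

If $D$ is not a forest, it has edges $(a,c)$ and $(b,c)$ with $a\ne b$. Since $D$ is reduced, neither of $a,b$ is reachable from the other.

- If some root $r$ lies outside $\{a,b\}$, then $c$ is still a v-node of $D-r$. The first inequality is strict by induction.
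- Otherwise $a$ and $b$ are both roots, since each is reachable from a root but not from the other. Then $v_c$ is counted in both $w_a$ and $w_b$, and the second inequality is strict. $\square$

### A2. The Companion Bounds

**Proof of Proposition 2:** Every ranking consistent with $D$ is consistent with $\bar D$, which gives the inequality. Suppose $D$ is reduced and $(a,c)$ is a deleted edge. Then $\bar D$ has no path from $a$ to $c$, so adding $(c,a)$ to $\bar D$ creates no cycle. Any ranking consistent with the resulting DAG has positive probability and is consistent with $\bar D$ but not with $D$. $\square$

**Proof of Proposition 3:** Since $\lambda(\bar D)=\tilde\lambda(\bar D)$,

$$
R(D)=\prod_{a\in\mathcal N}\frac{v(\Psi_D(a))}{v(\Psi_{\bar D}(a))}.
$$

Every factor is at least 1. If $a\notin P$, no path from $a$ enters a v-node. All such paths survive in $\bar D$, so the factor equals 1. If $a\in P$, the factor is at most $v(\Psi_D(a))/v_a\le1+\ell\Delta$. Taking logarithms and using $p,\ell\le n$ and $\log(1+x)\le x$ gives the bounds. The limits follow from $1\le\lambda(D)/\tilde\lambda(D)\le R(D)$ and $\lambda(D)\le1$. $\square$

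**Proof of Corollary 1:** If $a$ is reachable from another offered product, all four quantities vanish. Otherwise, Propositions 1 and 2 place the numerators of $f$ and $\hat f$ in $[\tilde\lambda(G),\lambda(\bar G)]$ and their denominators in $[\tilde\lambda(D),\lambda(\bar D)]$. $\square$

**Proof of Proposition 4:** By definition,

$$
\frac{\overline f}{\underline f}=\frac{\lambda(\bar G)}{\tilde\lambda(G)}\cdot\frac{\lambda(\bar D)}{\tilde\lambda(D)}.
$$

Each factor is the ratio $R$ for a subgraph of $G$ on the same nodes: $G$ or its reduction for the first, and $D$ for the second. Deleting edges cannot increase any of the parameters in (3). By Proposition 3, the logarithm of each factor therefore lies between 0 and $p\log(1+\ell\Delta)\le n^2\Delta$. The limits follow from Corollary 1 and $f\le1$. $\square$

### A3. The Gap

**Proof of Proposition 5:** Put $Y=\Psi_D(a)\cup\Psi_D(b)$, so that $\mu\,v(Y)=w_a+w_b$. Split the roots into $H_0=H\cap\{a,b\}$ and $H_1=H\setminus\{a,b\}$. Let $W$ be the set of nodes not reachable from any root in $H_1$. Every node of $W$ is then reachable from a root in $H_0$.

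We use induction on $n$. For $n=2$ the set $H_1$ is empty, so the argument below needs no hypothesis. Deleting a root in $H_1$ leaves the reachability sets of $a$ and $b$, and hence $\mu$, unchanged. In the recursion of (A1), apply the induction hypothesis to the roots in $H_1$ and Proposition 1 to those in $H_0$. This gives

$$
v(\mathcal N)\,\frac{\lambda(D)}{\tilde\lambda(D)}
\;\ge\;\mu\sum_{r\in H_1}w_r+\sum_{r\in H_0}w_r
\;\ge\;\mu\big(v(\mathcal N)-v(W)\big)+\sum_{r\in H_0}w_r .
$$

It remains to show that $\mu\,v(W)\le\sum_{r\in H_0}w_r$. Up to exchanging $a$ and $b$, there are three cases.

- If $H_0=\emptyset$, then $W=\emptyset$.
- If $H_0=\{a,b\}$, then $W\subseteq Y$, so $\mu\,v(W)\le w_a+w_b$.
- If $H_0=\{a\}$, then $b$ is reachable from a root in $H_1$, so $W\subseteq Y\setminus\Psi_D(b)$. Since $\mu\ge1$, we get $\mu\,v(W)\le w_a+w_b-\mu w_b\le w_a$.

For the three-node DAG, both $D-a$ and $D-b$ are forests. The first inequality in (A1) is then an equality, so $\lambda(D)/\tilde\lambda(D)=(w_a+w_b)/v(\mathcal N)=\mu$. $\square$
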